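# Four Is the Threshold for Local Search with Disjoint Regions in the Budget Constrained k-median Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budgeted k-median problem we minimize the k-median cost while keeping every client within distance α of a facility. Pandit, Garg and Khandekar approach it in two steps. A covering phase forms disjoint regions, and local search then improves the cost while keeping a facility in every region. They state that the budget is exceeded by a factor of at most 21.

We determine how far this technique can reduce that factor. Suppose the regions are disjoint and are chosen from the client locations, without regard to the number of clients at each location. We prove that no such covering phase gives a factor below 4 together with a constant approximation of the cost. This holds for every fixed swap size, and even if the covering phase has unlimited time. We also show that factor 4+ε is attained with single swaps, at a cost within O(1/ε²) of the optimum.

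## 1 Introduction

The k-median objective is the sum of the distances travelled by the clients, and the k-center objective is their maximum. We call them the *cost* and the *radius* of a solution. Pandit, Garg and Khandekar [1] studied the following combination.

- **Input**: A finite metric space $(X,d)$ of locations, a positive number of clients at each location, an integer $k$, and a budget $\alpha$.
- **Assumption**: Some choice of $k$ clients as facilities has radius at most $\alpha$.
- **Output**: A cheapest such choice. We denote its cost by $OPT$.

A $(\beta,\gamma)$ approximation has radius at most $\beta\alpha$ and cost at most $\gamma\,OPT$. The algorithm of [1] controls the radius by requiring a facility in each of several disjoint regions, and controls the cost by local search.

Small regions give a small radius, but they can obstruct the search. For example, take a cycle $t_1,s_1,o_2,t_2,s_2,o_1$ with unit edges, $k=2$ and $\alpha=1$. Let the regions be the unit balls around $t_1$ and $t_2$. Put $M$ clients at each of $o_1,o_2$ and one client at each other location. No single swap that respects the regions improves $\{s_1,s_2\}$, which costs $2M+2$. The solution $\{o_1,o_2\}$ costs 4.

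In this example a better choice of regions removes the difficulty. We ask what the best choice of disjoint regions achieves when, as in [1], it ignores how many clients share a location. We prove two results.

- For every swap size $p$ and every $\gamma$, there is a metric on which no such choice makes all local optima $(\beta,\gamma)$ approximations with $\beta<4$ (Theorem 6.7).
- For $0<\epsilon\le1$, a greedy choice makes every single-swap local optimum a $(4+\epsilon,\,2100/\epsilon^2)$ approximation (Theorem 5.5).

Section 2 reviews earlier work. Sections 3 and 4 describe the covering phase and the local search, and Section 5 analyzes them. Section 6 proves the lower bound and does not use Section 5. Section 7 gives extensions, and Section 8 lists open problems.

## 2 Related Work

Arya *et al.* [2] proved that single swaps give a 5-approximation for k-median. Building on this, [1] states a $(21,13)$ approximation for the budgeted problem. Chi, Guo and Jia [3] obtain $(7,3+\epsilon)$ by local search; see also the summary in [4].

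Similar methods have been used in individually fair clustering, where each client has its own budget. Mahabadi and Vakilian [5] obtain $(7,84)$ with disjoint balls and swaps of size four. Bateni *et al.* [6] report radius factor 6 for k-means, using zones which are wider than the budget and may overlap. Our radius factor is smaller than all of these, although our cost factor is large.

LP rounding does better. Alamdari and Shmoys [7] obtain $(4,8)$. Vakilian and Yalçıner [8] obtain $(3,7.081+\epsilon)$ for individually fair k-median, by an argument which also applies to a common budget. They too require a facility in each of several disjoint balls. Our lower bound therefore separates local search from LP rounding over the same kind of regions.

Krishnaswamy *et al.* [9] showed that local search can fail under a given partition constraint. Here the algorithm chooses the partition, so one metric has to defeat every choice. We know of no earlier lower bound of this kind.

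We borrow the nearest-facility analysis of Gupta and Tangwongsan [10], the distinction between constrained and free facilities from [1], and the widening of regions from [6]. The random graph estimates are standard. The new ideas are these:

1. If the centers of the regions are somewhat more than $3\alpha$ apart, the losses passed from one constrained facility to the next decay geometrically.
2. In a sparse random graph, any covering with radius below $4\alpha$ contains a deep tree of adjacent regions, along which the losses hardly decay at all.

## 3 Covering the clients

We scale distances so that $\alpha=1$, and write $B(x,r)=\{y\in X: d(x,y)\le r\}$.

**Definition 3.1** *A covering phase assigns to $(X,d,k)$ a family of pairwise disjoint subsets of $X$, called regions. A solution is valid if it has a facility in every region. At least one valid solution must exist.*

The regions may have any shape, and their computation may take any amount of time. They may not depend on the numbers of clients. Some restriction of this kind is necessary, since otherwise the regions could be the $k$ points of an optimal solution.

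For the upper bound, fix $0<\epsilon\le1$ and put $\delta=\epsilon/3$.

**Procedure Cover-By-Balls**

1. Greedily choose a maximal set of locations at pairwise distances greater than $3+2\delta$. Call them *anchors*.
2. For each anchor $t$, form the region $B(t,1+\delta)$.

**Lemma 3.1** *These regions are disjoint. Every solution of radius at most 1 is valid, and every valid solution has radius at most $4+\epsilon$.*

**Proof.** Disjointness follows from $3+2\delta>2(1+\delta)$. A solution of radius at most 1 has a facility within distance 1 of each anchor. Every client is within $3+2\delta$ of an anchor, and hence within $4+3\delta$ of any valid solution. ∎

## 4 Local Search Algorithm

A *$p$-swap* closes at most $p$ facilities and opens equally many. It is *valid* if it produces a valid solution.

**Local Search**

1. Form the regions, and take any valid solution.
2. As long as some valid $p$-swap lowers the cost, perform it.

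We call a valid solution at which the search stops a *$p$-swap local optimum*. In this section and the next, the regions come from Cover-By-Balls, $S$ is a single-swap local optimum, and $O$ is an optimal budgeted solution.

For a client $j$, put $S_j=d(j,S)$ and $O_j=d(j,O)$. Let $N_S(s)$ and $N_O(o)$ be the sets of clients served by $s\in S$ and $o\in O$. Define
$$P(o)=\sum_{j\in N_O(o)}O_j,\qquad Q(s)=\sum_{j\in N_S(s)}O_j,\qquad r(o)=d(o,S),\qquad E(o)=|N_O(o)|\,r(o).$$
We extend $E$ additively to sets. Each of $P$ and $Q$ sums to $OPT$, and the triangle inequality gives
$$cost(S)\le OPT+E(O). \tag{1}$$

For each $o\in O$ fix a nearest facility of $S$, and say that this facility *captures* $o$. A facility of $S$ is *constrained* if it is the only one in some region. Otherwise it is *free*.

For each constrained $s$, choose a *partner* $o_s\in O$ within distance 1 of the anchor of its region. Partners of different facilities are more than $1+2\delta$ apart. Let $A$ be the set of partners, and let $Z=O\setminus A$. Then $|Z|$ is the number of free facilities. The swap $\langle s,o\rangle$, which closes $s$ and opens $o$, is valid whenever $s$ is free or $o=o_s$.

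A partner is within $2+\delta$ of its own constrained facility. For $o\in A$ we therefore define the *detour*
$$L(o)=|N_O(o)|\,(2+\delta-r(o))\ge0.$$
Put $\theta=1/(1+\delta)$ and $K=2/\delta\ge6$.

**Lemma 4.1** *Suppose the partner $o=o_{s'}$ is captured by $s\ne s'$. Then $L(o)\le K E(o)$. If $s$ is constrained, then $L(o)\le\theta E(o)$. If $r(o)\ge\frac12+\delta$, then $L(o)\le3E(o)$.*

**Proof.** The facility $s$ lies outside the region of $s'$, so $r(o)>\delta$. If $s$ is constrained, it lies in another region, so $r(o)>(3+2\delta)-(1+\delta)-1=1+\delta$. Substitute each of the three lower bounds on $r(o)$ into $(2+\delta-r(o))/r(o)$. ∎

**Lemma 4.2** *Let $s$ be free, or let $o=o_s$. Let $C$ be the set of facilities other than $o$ captured by $s$. If $C\subseteq A$, then*
$$E(o)\le 2P(o)+2Q(s)+\sum_{o'\in C}L(o').$$

**Proof.** If $o\in S$, then $E(o)=0$. Otherwise consider the swap $\langle s,o\rangle$. We use the inequality $S_j\ge r(o')-O_j$ for $j\in N_O(o')$.

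Send each client of $N_O(o)$ to $o$. Its cost changes by at most $2O_j-r(o)$.

Now take $j\in N_S(s)\cap N_O(o')$ with $o'\ne o$. If $o'\notin C$, send $j$ to the facility that captures $o'$. Its cost changes by at most $2O_j$. If $o'\in C$, send $j$ to the constrained facility whose partner is $o'$. That facility is not $s$, and the cost changes by at most $2O_j+2+\delta-r(o')$.

The total change is nonnegative by local optimality. ∎

## 5 Analysis

Call a partner $o_s$ *hard* if $s$ captures a member of $Z$, and let $H$ be the set of hard partners. Draw an arc $o'\to o_s$ whenever a constrained facility $s$ captures a partner $o'\ne o_s$. Every partner has at most one outgoing arc. If $o_s$ is not hard, Lemmas 4.1 and 4.2 give
$$E(o_s)\le2P(o_s)+2Q(s)+\theta\sum_{o'\to o_s}E(o'). \tag{2}$$

Call a partner *marked* if it is hard or can be reached from a hard partner along arcs. Let $U$ be the set of unmarked partners that are captured by free facilities.

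**Lemma 5.1** *At most $|H|$ marked partners are captured by free facilities. Moreover,*
$$E(U)\le4\,OPT\qquad\text{and}\qquad E(A)\le(1+1/\delta)\,(4\,OPT+E(H)).$$

**Proof.** A partner captured by a free facility has no outgoing arc. The walk starting at a hard partner reaches at most one such partner. This proves the first statement.

Let $A_0$ be the set of unmarked partners. Every arc into $A_0$ starts in $A_0\setminus U$. Summing (2) over $A_0$ gives $E(A_0)\le4\,OPT+E(A_0)-E(U)$.

Summing (2) over $A\setminus H$ gives $E(A)-E(H)\le4\,OPT+\theta E(A)$. Finally, $1/(1-\theta)=1+1/\delta$. ∎

It remains to bound $E(H)$ and $E(Z)$. For a free facility $s$, let $u(s)$ be the total of $E$ over the members of $U$ that it captures. The *load* of $s$ is the number of other facilities it captures. Each of these is marked or lies in $Z$. If $s$ has load 1, due to $o$, then Lemmas 4.1 and 4.2 give
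$$E(o)\le2P(o)+2Q(s)+K\,u(s). \tag{3}$$

Let $Z_1$ be the set of members of $Z$ captured by free facilities of load 1, and let $Z_2=Z\setminus Z_1$. By (3) and Lemma 5.1,
$$E(Z_1)\le(4+4K)\,OPT. \tag{4}$$

Call a free facility *spare* if its load is at most 1 and it captures no member of $Z$. We swap the facilities of $H\cup Z_2$ with spare facilities.

**Lemma 5.2** *There are at least $|H\cup Z_2|/4$ spare facilities.*

**Proof.** Suppose that $a$ members of $Z_2$ are captured by constrained facilities, and $b$ by free ones. Then $|H|\le a$.

Let $m$ be the number of free facilities of load at least 2. By Lemma 5.1, $2m\le b+|H|\le|Z_2|$. There are $|Z_1|+|Z_2|$ free facilities, and exactly $|Z_1|+m$ of them are not spare. So at least $|Z_2|/2$ are spare. The lemma follows since $|H|\le|Z_2|$. ∎

For a spare facility $s$, let $Y(s)$ be $2Q(s)$ plus the detours of all the partners it captures.

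**Lemma 5.3** *The sum of $Y(s)$ over the spare facilities is at most $21K\,OPT$.*

**Proof.** The terms $2Q(s)$ contribute at most $2\,OPT$. The members of $U$ contribute at most $K E(U)\le4K\,OPT$. Suppose a spare facility $s$ captures a marked partner $o$. We claim that
$$L(o)\le K\,\bigl(2P(o)+2Q(s)+3u(s)\bigr).$$

If $r(o)\ge\frac12+\delta$, this follows from $L(o)\le3E(o)$, inequality (3), and $K\ge3$.

Otherwise every other partner $o'$ captured by $s$ has $r(o')\ge d(o,o')-r(o)>\frac12+\delta$. Hence (3) holds with 3 in place of $K$, and the claim follows from $L(o)\le KE(o)$.

The marked partners thus contribute at most $K(2+2+12)\,OPT$. The total is at most $(2+20K)\,OPT$. ∎

**Lemma 5.4** *$E(H)+E(Z_2)\le85K\,OPT$.*

**Proof.** By Lemma 5.2, we can assign a spare facility $s$ to each $o\in H\cup Z_2$, using each at most four times. Lemma 4.2 gives $E(o)\le2P(o)+Y(s)$. By Lemma 5.3, the sum is at most $(2+84K)\,OPT$. ∎

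**Theorem 5.5** *For $0<\epsilon\le1$, every single-swap local optimum for the regions of Cover-By-Balls is a $(4+\epsilon,\,2100/\epsilon^2)$ approximation.*

**Proof.** Lemma 3.1 bounds the radius. By (1), (4) and Lemmas 5.1 and 5.4,
$$cost(S)\le\bigl[5+4K+(1+1/\delta)(4+85K)\bigr]\,OPT.$$
Now use $K=6/\epsilon$ and $1+1/\delta\le4/\epsilon$. ∎

## 6 Lower Bound

Fix a swap size $p\ge1$ and a factor $\gamma\ge1$. Choose an integer $h>4\gamma$, and define the constants
$$\Delta=4h(p+1),\qquad \lambda=\Delta-2p-2,\qquad c=\frac1{20(h+1)(2\Delta)^h},\qquad m_0=3\sum_{i=0}^h\Delta^i .$$
For a large integer $n$, put $D=\ln^2n$ and $\tau=\lceil cn/D^2\rceil$.

In a graph, $\Gamma(t)$ denotes the set of neighbors of $t$, and distances are shortest-path distances. A *packing* is a set of vertices whose unit balls are pairwise disjoint.

**Lemma 6.1** *For every sufficiently large $n$ there is a graph $G$ on a set $V$ of $n$ vertices with the following properties.*

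1. *All degrees lie between $D/2$ and $2D$.*
2. *Any $m\le m_0$ vertices span at most $m$ edges.*
3. *Every packing has at most $n/(14D)$ vertices.*
4. *Let $T_1,T_2$ be disjoint sets of $\tau$ vertices whose union is a packing, and let $f:T_2\to V$. Then some neighbor of a vertex of $T_1$ is adjacent to a vertex of $\Gamma(t)\setminus\{f(t)\}$ for at least $\Delta$ different $t\in T_2$.*

**Proof.** Include each edge independently with probability $D/n$. We show that all four properties hold with probability $1-o(1)$.

Property 1 follows from the Chernoff bound. For property 2, the expected number of $m$-sets spanning more than $m$ edges is at most a constant times $n^m(D/n)^{m+1}$, which tends to 0.

For property 3, fix a set of $\lfloor n/(14D)\rfloor$ vertices. Each other vertex independently has at least two neighbors in it with probability bounded away from zero. So the set is a packing with probability $e^{-\Omega(n)}$. There are at most $n^{n/D}=e^{o(n)}$ such sets.

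For property 4, fix $T_1,T_2,f$ and expose the edges that meet $T_1\cup T_2$. We may assume that this set is a packing and that its degrees are at least $D/2$. Its neighborhoods are then disjoint from each other and from $T_1\cup T_2$, so the edges between them are unexposed.

For $s\in\Gamma(T_1)$ and $t\in T_2$, the vertex $s$ has a neighbor in $\Gamma(t)\setminus\{f(t)\}$ with probability at least
$$1-(1-D/n)^{D/2-1}\ge D^2/(3n).$$
These events are independent over all pairs $(s,t)$. The binomial distribution with parameters $\tau$ and $D^2/(3n)$ tends to the Poisson distribution of mean $c/3$. Hence each $s$ succeeds for at least $\Delta$ values of $t$ with probability at least a constant $c'>0$.

There are at least $\tau D/2$ candidates $s$, so all of them fail with probability at most $e^{-c'\tau D/2}$. There are at most $n^{3\tau}$ choices of $(T_1,T_2,f)$. Since $D/\ln n\to\infty$, the union bound tends to 0. ∎

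We fix such a graph, with $n$ large enough for all the estimates below.

**Lemma 6.2** *Let $t$ and $x$ be distinct vertices.*

1. *At most two neighbors of $t$ lie in $B(x,1)$.*
2. *If $B(t,1)\subseteq B(x,3)$, then $d(t,x)\le2$.*
3. *If $d(t,x)\ge2$, then $|B(t,2)\cap B(x,3)|\le7D$.*

**Proof.** At most two neighbors of $t$ are joined to $x$ by a path of length at most 4 that avoids $t$. Indeed, three such paths together with $t$ would have at most 14 vertices and span more edges than vertices. This gives the first statement.

If $d(t,x)\ge3$, a path of length at most 3 from a neighbor of $t$ to $x$ avoids $t$. Since $t$ has more than two neighbors, the second statement follows.

For the third, let $j\in B(x,3)$ be at distance exactly 2 from $t$, through a neighbor $y$ of $t$. A shortest path from $j$ to $x$ avoids $t$. So $y$ is one of the at most two neighbors above. There are therefore at most $4D$ such vertices $j$, and $|B(t,1)|\le2D+1$. ∎

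**Definition 6.1** *A blocking tree in a packing $T$ is a complete $\Delta$-ary tree whose nodes are distinct vertices of $T$, together with the following vertices of $G$:*

1. *for each node $v$, a vertex $s_v\in\Gamma(v)$;*
2. *for each node $u$ with a parent $v$, a vertex $o_u\in\Gamma(u)\setminus\{s_u\}$ adjacent to $s_v$.*

**Lemma 6.3** *Every packing with at least $n/(10D^2)$ vertices contains a blocking tree of height $h$.*

**Proof.** By the choice of $c$, the packing contains disjoint parts $J_0,\dots,J_h$, each of size $(2\Delta)^h\tau$. We construct $(2\Delta)^{h-i}\tau$ disjoint blocking trees of height $i$ with nodes in $J_0\cup\dots\cup J_i$. For $i=0$, take the vertices of $J_0$ and choose each $s_v$ arbitrarily.

Suppose the trees of height $i<h$ are given. Let $T_1$ consist of $\tau$ unused vertices of $J_{i+1}$. Let $T_2$ consist of the roots of $\tau$ unused trees, and put $f(t)=s_t$. Lemma 6.1(4) joins $\Delta$ of these trees under a new root.

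Repeating this $(2\Delta)^{h-i-1}\tau$ times uses at most half of the trees and half of $J_{i+1}$. So $T_1$ and $T_2$ can be chosen every time. ∎

**The instance.** Let $k=n+1$ and $\alpha=1$. Let $X$ be the disjoint union of $G$ and a clique on $k$ vertices, with shortest-path distances truncated at 4. The set $V$ together with one clique vertex has radius 1, so the budget can be met.

We describe the numbers of clients by nonnegative integer weights $w$. Location $x$ receives $k+Mw(x)$ clients. The cost of a solution $S$ is then $M\,cost_w(S)$ plus a term between 0 and $4k|X|$, where
$$cost_w(S)=\sum_{x\in X}w(x)\,d(x,S).$$
Once $w$ is fixed, we take $M$ large enough that any strict inequality $cost_w(S')>cost_w(S)$ or $cost_w(S')>\gamma\,cost_w(S)$ also holds for the true costs.

Now fix any regions on $X$ as in Definition 3.1. Suppose, for a contradiction, that

$(*)$ for all numbers of clients, every $p$-swap local optimum has radius less than 4 and cost at most $\gamma\,OPT$.

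**Lemma 6.4** *Assume $(*)$.*

1. *Every set of $k$ distinct locations with radius at most 1 is valid.*
2. *Every region contained in $V$ contains a unit ball.*
3. *For every $j\in V$, some region is contained in $B(j,3)$.*

**Proof.** For the first statement, put weight 1 on the given locations and 0 elsewhere. A cheapest valid solution is a local optimum. By $(*)$ its $w$-cost is 0, so it occupies exactly the given locations.

If a region $R\subseteq V$ contains no unit ball, then every vertex of $G$ is within distance 1 of $V\setminus R$. Complete $V\setminus R$ to $k$ locations with clique vertices. This solution has radius at most 1 and misses $R$, contrary to the first statement.

If no region is contained in $B(j,3)$, pick a location outside this ball from each region. There are at most $k$ regions, so we can complete these to $k$ distinct locations with clique vertices. With weight 1 on these locations and 0 elsewhere, this valid solution is a local optimum. Its distance from $j$ is 4, contrary to $(*)$. ∎

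**Lemma 6.5** *Assume $(*)$. At least $n/(10D^2)$ regions are equal to unit balls of $G$.*

**Proof.** Say that a region $R$ *serves* $j\in V$ if $R\subseteq B(j,3)$. For each region $R\subseteq V$, choose $t_R$ with $B(t_R,1)\subseteq R$. The regions are disjoint, so the vertices $t_R$ form a packing. Hence there are at most $n/(14D)$ such regions.

By Lemma 6.2(2), $R$ serves only vertices of $B(t_R,2)$. If $R$ contains a vertex $x\notin B(t_R,1)$, the vertices it serves also lie in $B(x,3)$. By Lemma 6.2(3) there are at most $7D$ of them. So regions of this kind serve at most $n/2$ vertices in all.

Every vertex is served, by Lemma 6.4. The remaining vertices, at least $n/2$ of them, are served by regions equal to unit balls. Each such region serves at most $|B(t_R,2)|\le5D^2$ vertices. ∎

By Lemmas 6.3 and 6.5, there is a blocking tree of height $h$ such that $B(v,1)$ is a region for every node $v$. Let $\rho$ be its root, and let $I$ be the set of its other nodes.

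Form a set $W$ as follows. Delete from $V$ the balls $B(v,1)$ for all nodes $v$, and the balls $B(o_v,1)$ for $v\in I$. Put back $s_\rho$. Then add clique vertices until $|W|=k-|I|$; at least one is needed. Define
$$S=W\cup\{s_v:v\in I\},\qquad O=W\cup\{o_v:v\in I\}.$$

The solution $O$ has radius 1. It covers the clique, the nodes, and the vertices $o_v$. Every other vertex has at least $D/2$ neighbors, and at most two of them lie in each deleted ball. The number of deleted balls is a constant, so some neighbor lies in $W$.

Thus $O$ is valid by Lemma 6.4. So is $S$, because $s_v$ and $o_v$ lie in the same region.

We assign weights as follows, with leaves at height 0.

- If $v\in I$ has height $i$, then $w(o_v)=\lambda^i$.
- If $v$ is a leaf, then $w(s_v)=2$.
- Each location of $W$ has weight $1+\sum_{v\in I}w(o_v)$.
- All other weights are 0.

**Lemma 6.6** *The solution $S$ is a $p$-swap local optimum, and $cost_w(S)>\gamma\,cost_w(O)$.*

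**Proof.** Each $o_v$ is at distance exactly 1 from $S$, and all other weighted locations belong to $S$. Since $\lambda/\Delta=1-1/(2h)$,
$$cost_w(S)=\sum_{i=0}^{h-1}\Delta^{h-i}\lambda^i\ge h\Delta^h/2 .$$
In $O$, only the locations $s_v$ of the leaves pay, so $cost_w(O)=2\Delta^h$. The ratio is at least $h/4>\gamma$.

Let $S'$ arise from $S$ by a valid $p$-swap. If $S'$ misses a location of $W$, that location alone pays more than $cost_w(S)$. So assume that $S'$ occupies all of $W$. The $|I|$ regions $B(v,1)$ with $v\in I$ are disjoint from $W$. Hence $S'$ consists of $W$ and exactly one facility $x_v$ in each of them.

Let $I'=\{v\in I:x_v\ne s_v\}$, so that $|I'|\le p$. If $I'$ is empty, the cost is unchanged. Otherwise, the only weighted locations that can become cheaper are the $o_v$ with $v\in I'$, and each saves at most $w(o_v)$. We exhibit a larger loss for each $v\in I'$.

If $v$ is a leaf, the location $s_v$ now pays at least $2>w(o_v)$.

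Suppose $v$ has height $i\ge1$. Consider the $\Delta$ vertices $o_u$ of its children, which are all neighbors of $s_v$. We count those still within distance 1 of $S'$.

- None is within distance 1 of $W\setminus\{s_\rho\}$.
- The edges required by Definition 6.1 form a spanning tree on the nodes and their $s$- and $o$-vertices. By Lemma 6.1(2), these vertices span at most one further edge. So at most one $o_u$ is adjacent to some $s_{v'}$ with $v'\ne v$.
- Each of the at most $p$ new locations differs from $s_v$. By Lemma 6.2(1), it is within distance 1 of at most two of the $o_u$.

So at least $\Delta-2p-1=\lambda+1$ of the $o_u$ are now at distance 2 or more. The loss is at least $(\lambda+1)\lambda^{i-1}>w(o_v)$.

The losses for different $v$ occur at different locations. Therefore $cost_w(S')>cost_w(S)$. ∎

Since $OPT\le cost(O)$, Lemma 6.6 contradicts $(*)$. This proves the following.

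**Theorem 6.7** *For every $p$ and $\gamma$ there are a metric space with distances in $\{0,1,2,3,4\}$ and an integer $k$, for which the budget $\alpha=1$ can be met, with the following property. For every family of disjoint regions that admits a valid solution, the numbers of clients can be chosen so that some $p$-swap local optimum has radius $4\alpha$ or cost greater than $\gamma\,OPT$.*

## 7 Extensions

**Nested regions and quotas.** Suppose that any two regions are disjoint or nested, and that each region has a positive quota. Call a solution valid if it meets all the quotas, counting facilities at a common location separately.

**Theorem 7.1** *On the metric of Theorem 6.7, suppose that such a system admits a valid solution, and that all its valid solutions have radius less than 4. Then the numbers of clients can be chosen so that some $p$-swap local optimum costs more than $\gamma\,OPT$.*

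**Proof.** Suppose not. The first two parts of Lemma 6.4 hold as before. For the third, assume that no region lies in $B(j,3)$, and take a valid solution. Move each facility in $B(j,3)$ out of this ball, keeping it in its smallest region if it has one. This is possible because every location has at least $k$ clients. The result is valid and has radius 4, a contradiction.

Now apply Lemma 6.5 to the minimal regions, which are disjoint. The vertices $s_v$ and $o_v$ share a minimal region, so they belong to exactly the same regions. Hence $S$ is valid, and Lemma 6.6 applies unchanged. ∎

**Running time.** Put $\xi=\epsilon^2/2100$. In the algorithm of Theorem 5.5, accept only swaps that lower the cost by more than $\xi\,cost(S)/k$. The number of swaps is then polynomial in the input size and $1/\epsilon$.

Lemma 4.2 now holds with $Q(s)$ increased by $\xi\,cost(S)/(2k)$. So the bounds of Section 5 hold with $OPT+\xi\,cost(S)/2$ in place of $OPT$. We obtain a $(4+\epsilon,\,4200/\epsilon^2)$ approximation in polynomial time.

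## 8 Conclusions and Open Problems

For disjoint regions chosen from the locations alone, the radius threshold of swap local search is 4. Single swaps give a constant cost factor above it, and no fixed swap size does so below it.

We have not settled the radius factor 4 itself, nor the best dependence of the cost factor on $\epsilon$. The lower bound does not cover arbitrarily overlapping regions, regions that depend on the numbers of clients, or searches guided by an objective other than the cost. It would be interesting to know whether overlapping regions alone let local search reach the factor 3 of LP rounding.
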